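# Heavy Tails Remove Neurons, Poles Remove Connections: Oracle Posteriors for Overparameterized Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors are placed on Bayesian neural networks (BNNs) in the hope that surplus parameters will neither inflate the posterior variance nor distort the signal. In exact form, this is an *oracle property*: the posterior should have the Gaussian limit it would have if the true subnetwork were known. Overparameterized networks are singular models, so the classical Bernstein–von Mises theorem does not apply. We prove that for models and priors definable in an o-minimal structure, a lower bound on the prior mass of Hellinger balls implies the oracle property at almost every point of a regular submodel. The exponent in this bound is also necessary. The full model need not be identifiable, smooth or compact. As a consequence, the R2D2 prior with any fixed hyperparameters removes surplus neurons at every depth, for tanh, sigmoid, GELU and the other common activations. The cause is its tail. In sufficiently wide tanh networks, the weight density $\propto e^{-|w|^\gamma}$ has the oracle property if and only if $\gamma<1$. No prior with a fixed polynomial pole can remove surplus connections in general. With a uniform hyperprior on its Dirichlet parameter, the R2D2 prior has the oracle property for all subnetworks of any tame architecture simultaneously.

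## 1 Introduction

A neural network usually has more units and connections than its task requires. Chan, Zhang, Yin and Yu [4] proposed the R2D2-Net to deal with this surplus. Their design principle is that a strong pole at zero removes irrelevant weights, while a heavy tail protects relevant ones. They support it with experiments and with a posterior contraction rate for hyperparameters that depend on the sample size $n$.

A contraction rate cannot decide whether the principle works. A posterior with the optimal rate may still have inflated variance, or a bias as large as its standard deviation. The decisive question is whether **the posterior of the large network is asymptotically that of an oracle who knows the small one**. If so, the surplus costs nothing to first order and credible intervals are calibrated.

At a smaller true network, called the *teacher*, the Fisher information degenerates and many different weight vectors give the same function. Singular learning theory describes this situation for analytic models on compact parameter sets, and its limits are generally not Gaussian [19, 20]. We show that the oracle property nevertheless holds for suitable continuous priors that do not depend on $n$. Table 1 summarizes the outcome.

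**Table 1.** The oracle property under different priors. "No" refers to sufficiently wide tanh networks in the middle column, and to linear regression in the last.

| Prior | Surplus neurons | Surplus connections |
|---|---|---|
| Gaussian, Laplace | no | no |
| R2D2, horseshoe, horseshoe+, Dirichlet–Laplace, generalized double Pareto | **yes** | no |
| The same five, truncated to a box | no | no |
| R2D2 with $a_\pi\sim\mathrm{Unif}(0,1)$ | **yes** | **yes** |

**Contribution summary:**

1. We prove a Bernstein–von Mises theorem for singular models whose only quantitative hypothesis is a prior mass bound with a necessary exponent (Theorem 1).
2. We show that heavy tails make surplus neurons asymptotically free (Theorem 2).
3. For tanh networks we locate the threshold exactly at the Laplace tail. We also show that the R2D2 posterior reaches its oracle limit while sending weights to infinity (Theorem 3).
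4. We give a single continuous prior with the oracle property for every sparsity pattern, including in convolutional, residual and attention networks (Theorem 4).

## 2 Related Works

**Global–Local Shrinkage Priors.** The R2D2 prior is due to Zhang et al. [23]. Gruber and Kastner [7] place a hyperprior on its Dirichlet parameter, an option mentioned in [4]. Womack and Yang [21] showed that mixing over shape parameters sharpens the horseshoe's pole and improves a risk bound for normal means. Oracle Gaussian limits are known in linear regression under priors with atoms [3].

**Bayesian Neural Networks.** Near-minimax contraction is known for spike-and-slab, general dense and heavy-tailed priors [13, 9, 2, 1]. Wang and Ročková [18] prove asymptotic normality of certain linear and quadratic functionals under spike-and-slab priors. The closest result is that of Sun, Xiong and Liang [16], who obtain normal limits for the weights and predictions of sparse networks. They allow the network to grow, which we do not. However, their prior depends on $n$, and they assume that the posterior identifies the true structure and weights (their condition on $\rho(\epsilon_n)$ and Condition C.1). We make no assumption on the posterior.

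**Singular Models.** Watanabe [19] expands the log marginal likelihood ratio as $-\lambda\log n$ plus smaller terms, where $\lambda$ is the learning coefficient. Rousseau and Mengersen [14] show that a small Dirichlet parameter empties surplus mixture components. Nagayasu and Watanabe [11] bound the free energy of ReLU networks by switching surplus units off, and our use of saturation adapts their idea.

ReLU units can be switched off exactly. The prior then charges the teacher's family, which opens the way to arguments based on Doob's theorem, as for mixtures in [10]. Our subject is the harder case in which that family has prior probability zero.

**Tame Geometry.** Volumes of definable families are studied in [5, 8]. Lemma 1 is an elementary approximation in this spirit, and Lemma 3 uses a quantitative Sard argument of the kind developed in [22]. We prove both.

## 3 Preliminaries

**Tame Functions.** A set or function is *tame* if it is definable in the Pfaffian closure of $\mathbb R_{\rm an}$, which is an o-minimal structure [15]. Tame functions include polynomials, $\exp$, $\log$, analytic functions restricted to compact boxes, and the distribution functions of univariate tame densities. Composition, case distinction, inversion and suprema preserve tameness.

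**Networks.** The input $X$ has a density on $[-1,1]^D$ that is bounded above and away from zero. Given $X$, the response is $\mathcal N(f_\theta(X),1)$, or Bernoulli with logit $f_\theta(X)$.

A *tame architecture* is a continuous tame function $f_\theta(x)$, $\theta\in\mathbb R^K$, that has an additive output bias and is locally Lipschitz in $\theta$, uniformly in $x$. This covers dense, convolutional and residual layers, pooling, softmax attention and layer normalization with a positive stabilizing constant.

A *subnetwork* is a set $S$ of coordinates containing the output bias. A teacher is a point $\theta^*\in\mathbb R^S$, with all other coordinates zero.

**Notation.** We write $h(P,Q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance. The data $\mathcal D=(Z_1,\dots,Z_n)$ are i.i.d., and $\Pi(\cdot\mid\mathcal D)$ is the ordinary posterior. "Almost every" refers to Lebesgue measure. Positive constants $c,C$ may change between lines.

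## 4 Methodology

### 4.1 The Priors

For a layer $l$ with $p_l$ weights and biases, the R2D2 prior of [4], with unit scale, is
$$\theta_j\sim\mathcal N(0,\psi_j\phi_j\omega_l/2),\quad \psi_j\sim\mathrm{Exp}(1/2),\quad \phi\sim\mathrm{Dir}(a_\pi,\dots,a_\pi),$$
$$\omega_l\mid\xi_l\sim\mathrm{Ga}(p_la_\pi,\xi_l),\qquad \xi_l\sim\mathrm{Ga}(b,1).$$
By the gamma representation of the Dirichlet distribution, this is equivalent to
$$\theta_j=z_j\sqrt{\psi_jG_j/(2\xi_l)},\qquad z_j\sim\mathcal N(0,1),\quad G_j\sim\mathrm{Ga}(a_\pi,1),\tag{1}$$
with independent variables on the right. The *hierarchical R2D2 prior* first draws one $a_\pi\sim\mathrm{Unif}(0,1)$ for the whole network.

### 4.2 The Oracle Property

Consider a general model $\{P_\theta:\theta\in\mathbb R^K\}$ and a regular submodel $\{Q_u:u\in\mathcal U\}$, where $\mathcal U\subset\mathbb R^d$ is a closed cube and $d\ge1$. The data come from $Q_0=Q_{u_0}$, with $u_0$ interior. Let $I$ be the Fisher information of the submodel at $u_0$, and let $\Delta_n$ be $n^{-1/2}$ times the sum of its scores.

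**Definition.** The posterior has the *oracle property* at $u_0$ if there is a measurable map $U:\mathbb R^K\to\mathcal U$ such that, in $Q_0$-probability,
$$\Pi\big(\sqrt n\,h(P_\theta,Q_{U(\theta)})>\delta\mid\mathcal D\big)\to0\quad\text{for every }\delta>0,\tag{2}$$
$$\big\|\Pi\big(\sqrt n\,(U(\theta)-u_0)\in\cdot\mid\mathcal D\big)-\mathcal N(I^{-1}\Delta_n,I^{-1})\big\|_{\rm TV}\to0.\tag{3}$$

Statement (2) says that the surplus adds no spread at the scale $n^{-1/2}$. Statement (3) says that the signal has the efficient center and variance, so it is not overshrunk.

## 5 Posterior Normality of the R2D2-Net

**Regularity Conditions.**

- **A.1** The $P_\theta$ have densities $p_\theta(z)$ with respect to a $\sigma$-finite Borel measure $\mu$, and these are tame in $(\theta,z)$. There is a tame $\kappa$ with values in $[0,1]$ such that $h^2(P_\theta,P_{\theta'})\asymp\int_{(0,1)^m}\kappa(\theta,\theta',x)\,dx$, uniformly in $\theta,\theta'$.
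- **A.2** The prior is the image, under a tame map, of a bounded tame density on a unit cube.
- **A.3** We have $Q_u=P_{\vartheta(u)}$ for a tame map $\vartheta$. The map $u\mapsto\sqrt{q_u}\in L^2(\mu)$ is injective and $C^1$, with injective derivative, and $\sup_uq_u$ is integrable.

Only the submodel is required to be regular.

**Theorem 1.** *Assume A.1–A.3.*

1. *The following holds for almost every $u_0$. Suppose that for some $\gamma\in(0,1)$ and all small $\epsilon$,*
$$\Pi\big(h(P_\theta,Q_0)\le\epsilon\big)\ge\epsilon^d\exp\{-C\log^\gamma(1/\epsilon)\}.\tag{4}$$
*Then the posterior has the oracle property at $u_0$. Moreover, with $L_n(\theta)=\prod_ip_\theta(Z_i)/q_0(Z_i)$,*
$$\log\int L_n\,d\Pi=-\tfrac d2\log n+O_P(\log^\gamma n).$$
2. *At every interior $u_0$, the oracle property implies $\Pi(h(P_\theta,Q_0)\le\epsilon)=\epsilon^{d+o(1)}$. This part needs only A.3.*

**Remark.** Prior mass does not suffice without A.2. Let $Z\sim\mathcal N(\theta,I_2)$, with submodel $\theta_2=0$. Let $\theta_1$ be standard normal, and independently let $\theta_2=\exp(-2^j)$ with probability $2^{-j}$, $j\ge1$. Then (4) holds, but (2) fails along $n=\lceil\exp(2^{j+1})\rceil$.

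We now turn to networks. Every tame architecture satisfies A.1, with $\kappa$ equal to half the squared Hellinger distance between the conditional laws of the response. Near almost every teacher, the functions realized by its subnetwork form a family $\{F_u\}$ satisfying A.3 (Lemma 5). Its dimension $d$ is the rank of the subnetwork's Fisher information. The oracle property at a teacher always refers to this family.

**Theorem 2 (surplus neurons).** *Consider a feedforward network of any depth and widths, with skip connections allowed and a separate parameter for each connection and each bias. Let its activation $\sigma$ be tame and Lipschitz, with*
$$|\sigma(z)-\sigma_\infty|\le Ce^{cz}\qquad(z\le0)$$
*for some constant $\sigma_\infty$. Let the prior satisfy A.2. Suppose that for some $\gamma\in(0,1)$ and all $R\ge1$, it has density at least $c\exp(-CR^\gamma)$ on $[-R,R]^K$.*

*Then, for every subnetwork obtained by deleting hidden units, the oracle property holds at almost every teacher and the learning coefficient is $d/2$. This applies to the R2D2 prior with any fixed $a_\pi,b>0$, and to the other priors in the second row of Table 1.*

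The activation may be tanh, sigmoid, softplus, ELU, SiLU, GELU or ReLU. No pole is required. The next result shows that the tail is responsible.

**Theorem 3 (necessity of heavy tails).** *Consider a fully connected tanh network and a prior with a density in $L^r(\mathbb R^K)$ for some $r>1$. The following hold at almost every teacher whose dimension $d$ is smaller than the width of the network's last hidden layer.*

1. *If $\int e^{c\|\theta\|}d\Pi<\infty$ for some $c>0$, the oracle property fails.*
2. *In the setting of Theorem 2, there is $\eta>0$ such that $\Pi(\|\theta\|_\infty\le\eta\log n\mid\mathcal D)\to0$ in probability. This includes the R2D2 prior with fixed hyperparameters.*

For these networks and teachers obtained by deleting units, Theorems 2 and 3 give a sharp threshold: **independent weights with density proportional to $e^{-|w|^\gamma}$ have the oracle property if and only if $\gamma<1$.**

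**Theorem 4 (surplus connections).**

1. *Under the hierarchical R2D2 prior, the oracle property holds for every tame architecture, every subnetwork $S$ and almost every teacher in $\mathbb R^S$.*
2. *Let $\theta_j=s_jz_j$, where the $z_j$ are independent standard normal variables, independent of the possibly dependent scales $s_j>0$. Suppose $\Pi(|\theta_j|\le\epsilon)\le C\epsilon^c$ for every $j$. Then in linear regression the oracle property fails at every teacher whose support $S$ is a proper subset of the coordinates. The same holds after truncation to a box.*

Part 2 covers the first three rows of Table 1, however small the fixed $a_\pi$ may be.

**Corollary 1 (uncertainty estimation).** *Let $X^*$ be a fresh input. In the settings of Theorems 2 and 4(1), the equal-tailed $1-\alpha$ credible interval for $f_\theta(X^*)$ has endpoints*
$$f_{\theta^*}(X^*)+n^{-1/2}\Big\{\dot F^\top I^{-1}\Delta_n\pm z_{1-\alpha/2}\,(\dot F^\top I^{-1}\dot F)^{1/2}\Big\}+o_P(n^{-1/2}),$$
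*where $\dot F=\nabla_uF_{u_0}(X^*)$. Its coverage tends to $1-\alpha$, and its length is asymptotically that of the oracle interval.*

All proofs are in the Appendix.

## 6 Discussion

**The Roles of the Tail and the Pole.** Chan et al. [4] assign pruning to the pole and preservation to the tail. For whole neurons, the tail does the pruning. A bias of order $-\log n$ makes a unit constant up to $o(n^{-1/2})$, and a heavy tail charges only a factor $n^{-o(1)}$ for it. Shrinking a weight to that accuracy costs a power of $n$ under any fixed polynomial pole. A hyperprior on $a_\pi$ reduces this second cost to a power of $\log n$.

**Other Singular Models.** Theorem 1 is not specific to networks. Since
$$h^2(P,Q)\asymp P(1-q/p)_+^2+Q(1-p/q)_+^2,$$
Condition A.1 holds whenever the model has tame densities and can be simulated by a tame map of $\theta$ and uniform variables. Gaussian mixtures and factor models are examples.

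**Limitations.** The architecture is fixed as $n\to\infty$, and the truth is realizable. Some error terms in the proof decay only logarithmically, so the limit may be a poor guide at moderate $n$. The results concern the exact posterior and do not cover the variational Gibbs algorithm of [4]. The two conditions in Theorem 1 have the same exponent but differ by a subpolynomial factor. Theorem 3 is proved only for tanh networks with a sufficiently wide last hidden layer.

## 7 Conclusion

In tame singular models, a prior mass bound with the oracle exponent determines the limiting shape of the posterior. The R2D2-Net therefore pays nothing, to first order, for surplus neurons, and it owes this to its tail. One additional hyperprior extends the conclusion to surplus connections in any tame architecture.

# Appendix

**Overview.** Section A proves four lemmas on tame functions. Section B uses them to show that, near the truth, the prior is flat along the submodel and has almost all of its local mass within $o(n^{-1/2})$ of it. This gives Theorem 1. Section C treats networks.

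## A Technical Details

We use the following standard facts [6].

- Points can be chosen tamely from a tame family of nonempty sets.
- A tame function is $C^1$ outside a closed tame null set, and a tame null set has null closure.
- Discrete sets in a tame family are finite and of bounded size.
- A tame family of univariate functions has boundedly many intervals of monotonicity, with tame endpoints. Lengths in a tame family of subsets of $\mathbb R$ are tame.
- A tame inequality in $t\in\mathbb R$ holds for all large $t$ or fails for all large $t$.
- A tame family of functions is a VC-subgraph class.

Put $\Lambda(x)=\log\log(16/x)$ for $0<x\le1$.

**Lemma 1.** *Let $w(s,x)\in[0,1]$ be tame and $W(s)=\int_{(0,1)^m}w(s,x)\,dx$. There are a tame $\widetilde W$ and $c>0$ such that, for all $s$,*
$$cW\Lambda(W)^{-m}\le\widetilde W\le W,$$
*where the left side is zero if $W=0$.*

*Proof.* First let $m=1$, with $w$ nonincreasing in $x$. For $y>0$ put $v(y)=e^{-y}w(e^{-y})$. Then $\int v=W$ and $v(y)\le\min(W,e^{-y})$. The function
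$$\widetilde W=\sup_{\lambda>0}\lambda\,|\{y:v(y)>\lambda\}|$$
is tame and at most $W$. If $W>0$, set $T=\log(4/W)$. Then
$$W\le\frac W4+\int_0^W\min(T,\widetilde W/\lambda)\,d\lambda\le\frac W2+\widetilde W\log(4T),$$
where we split the integral at $W/(4T)$. This proves the bound in the monotone case.

For a general univariate $w$, split the domain into boundedly many intervals of monotonicity. Translate or reflect each piece to a nonincreasing function starting at zero, extend it by zero, and take the largest of the approximants.

For $m>1$, let $W_1$ be the integral over the last coordinate and $\widetilde W_1$ its approximant. The set $\{W_1\ge W/2\}$ carries at least half of $\int W_1=W$. Hence $cW/\Lambda(W)\le\int\widetilde W_1\le W$. Apply the induction hypothesis to $\widetilde W_1$, using $\Lambda(cW/\Lambda(W))\lesssim\Lambda(W)$. ∎

**Lemma 2.** *Let $V(t)=\int w(t,y)\,dy$ over a bounded box, where $w\ge0$ is bounded, tame and nonincreasing in $t$. If $V(t)\ge\exp(-Ct^\gamma)$ for large $t$, with $\gamma\in(0,1)$, then $V(t+4\log t)/V(t)\to1$.*

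*Proof.* After rescaling, Lemma 1 applies to both $V$ and $W(t)=V(t)-V(t+4\log t)$. Note that $\Lambda(V(t))\lesssim\log t$. Put $\eta=(1-\gamma)/2$. The tame inequality $\widetilde W>t^{-\eta}\widetilde V$ either holds for all large $t$ or fails for all large $t$.

If it holds, then $W\ge ct^{-\eta}(\log t)^{-m}V$. Iterating $t\mapsto t+4\log t$ within $[T,2T]$ gives
$$V(2T)\le\exp\{-cT^{1-\eta}(\log T)^{-m-1}\}.$$
This contradicts the hypothesis, since $1-\eta>\gamma$.

So it fails. For each large $t$, either $W\le V/t$, or $\Lambda(W)\lesssim\log t$ and therefore $W\lesssim(\log t)^mt^{-\eta}V$. Thus $W/V\to0$. ∎

**Lemma 3.** *Let $\Omega\subset\mathbb R^q$ be bounded and tame, with $q>d$, and let $U:\Omega\to\mathbb R^d$ be tame. Almost every point of $\mathbb R^d$ lies in an open cube $B$ with the following property. There are a bounded box $Y$, a bounded tame $w\ge0$ on $B\times Y$, and a tame $\zeta:B\times Y\to\Omega$, such that $U(\zeta(u,y))=u$ whenever $w(u,y)>0$, and*
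$$\int_{U^{-1}(B)}\varphi=\int_B\int_Y\varphi(\zeta(u,y))\,w(u,y)\,dy\,du$$
*for every measurable $\varphi\ge0$.*

*Proof.* Discard a null set, so that $\Omega$ is open and $U$ is $C^1$. Let $J$ be the largest absolute value of a $d\times d$ minor of $DU$, and put $C_\eta=U(\{J<\eta\})$.

Choose a section $s:C_\eta\to\{J<\eta\}$ of $U$, tamely in $(\eta,u)$. Almost everywhere on $C_\eta$ we have $DU\,Ds=\mathrm{Id}$. The Cauchy–Binet formula gives
$$1\le\eta\sum_{|\mathcal I|=d}|\det Ds_{\mathcal I}|.$$
Each $s_{\mathcal I}$ takes values in a fixed bounded set, and each value has boundedly many regular preimages. The area formula therefore gives $|C_\eta|\le C\eta$.

It follows that the tame function $u\mapsto1\wedge\inf\{J(\zeta):U(\zeta)=u\}$ is positive almost everywhere. It is also continuous almost everywhere. So almost every point lies in a cube $B$ such that $J\ge c$ on $U^{-1}(B)$.

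Partition $U^{-1}(B)$ according to the first index set $\mathcal I$ attaining $J$. On each part, the map $\zeta\mapsto(U(\zeta),\zeta_{\mathcal I^c})$ has absolute Jacobian $J$. Its fibers are discrete, hence of bounded size. Ordering them lexicographically gives finitely many tame pieces on which the map is injective. Translate their images in $y$ to make them disjoint, and change variables. Set $w=1/J$ on these images. Elsewhere set $w=0$ and take $\zeta$ constant. ∎

**Lemma 4.** *Let $a(u,s,k)$ be bounded and tame, and zero for $u$ outside a bounded subset of $\mathbb R^d$. Let $\nu$ be a finite Borel measure and $r_k>0$. For almost every $u_0$ and all sufficiently large integers $k$,*
$$\int_{|v|\le r_k}\int|a(u_0+v,s,k)-a(u_0,s,k)|\,\nu(ds)\,dv\le k^2r_k^{d+1}.$$

*Proof.* Along each coordinate line in $u$, the total variation of $a$ is bounded uniformly in all other variables. Hence $\int|a(u+v,s,k)-a(u,s,k)|\,du\le C|v|$. The integral over $u_0$ of the displayed left side is thus at most $Cr_k^{d+1}$. By Markov's inequality, the bound fails on a set of measure at most $C/k^2$. Apply the Borel–Cantelli lemma. ∎

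## B Proof of Theorem 1

Write $E_0$ for expectation under $Q_0^n$ and $\mathbb P_n$ for the empirical measure. By A.3 and compactness, $h(Q_u,Q_{u'})\asymp|u-u'|$. For every event $E$,
$$E_0[1_EL_n(\theta)]\le P_\theta^n(E),\qquad E_0|L_n(\theta)-L_n(\theta')|\le2\sqrt n\,h(P_\theta,P_{\theta'}).\tag{5}$$

We use two classical results.

*Uniform deviations* [12, Theorem II.37]. Let $\mathcal F_n$ be Borel-parameterized subclasses of a fixed VC-subgraph class, with $|f|\le1$ and $Q_0f^2\le\delta_n^2$. If $n\delta_n^2/\log n\to\infty$, then $\sup_{\mathcal F_n}|\mathbb P_nf-Q_0f|=o(\delta_n^2)$ almost surely.

*Local asymptotic normality* [17, Theorem 7.2]. Put $\ell_n(v)=\exp(v^\top\Delta_n-v^\top Iv/2)$. Under A.3, $L_n(\vartheta(u_0+v_n/\sqrt n))-\ell_n(v_n)\to0$ in probability for every bounded sequence $v_n$.

These likelihood ratios have mean at most one, and their subsequential limit laws have mean one. They are therefore uniformly integrable, so for fixed $R,R'$,
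$$\sup_{|v|\le R'}E_0\Big[1_{\{|\Delta_n|\le R\}}\big|L_n(\vartheta(u_0+v/\sqrt n))-\ell_n(v)\big|\Big]\to0.\tag{6}$$

### B.1 Sufficiency

**Step 1: tame coordinates.** By A.1 and Lemma 1, there is a tame $\rho(\theta,u)$ such that
$$c\,h\,\Lambda(h/2)^{-m/2}\le\rho\le h,\qquad h=h(P_\theta,Q_u).$$
Put $g(\theta)=\inf_u\rho(\theta,u)$, and choose a tame $U(\theta)\in\mathcal U$ with $\rho(\theta,U(\theta))\le2g(\theta)$. This is possible even when $g(\theta)=0$, because then $P_\theta=Q_u$ for some $u$ by compactness.

Let $H(\theta)=h(P_\theta,Q_{U(\theta)})$. For large $t$, the bound $g\le e^{-t}$ implies $H\le te^{-t}$. Define a core, a shell and a radius by
$$A_k=\{g\le k^{-2}e^{-k}\},\qquad S_k=\{k^{-2}e^{-k}<g\le ke^{-k}\},\qquad r_k=k^3e^{-k}.$$
For large $k$,
$$H\le2e^{-k}/k\ \text{ on }A_k,\qquad H\le k^2e^{-k}\ \text{ on }A_k\cup S_k.\tag{7}$$

Pass to the region under the graph of the density in A.2, and add dummy coordinates. Then $\Pi$ is the image of Lebesgue measure on a bounded tame set in $\mathbb R^q$, $q>d$, under a tame map $\Gamma$. Apply Lemma 3 to $U\circ\Gamma$. Countably many of its cubes cover almost all of $\mathcal U$, so it suffices to treat one cube $B\subset\mathcal U$. Write $\theta(u,y)=\Gamma(\zeta(u,y))$, and for a set $A\subset\mathbb R^K$ put
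$$w_A(u,y)=w(u,y)\,1\{\theta(u,y)\in A\}.$$

Let $a_k(u,y,z)$ be $e^{k/2}\{p_{\theta(u,y)}(z)/q_u(z)-1\}$ clipped to $[-1,1]$, with value zero where $q_u(z)=0$. Extend these functions by zero for $u\notin B$. Apply Lemma 4 to $w_{A_k}$ and $w_{S_k}$ with $\nu=dy$, and to $a_k$ with $\nu=dy\otimes(\sup_uq_u)\,d\mu$.

Fix $u_0\in B$ outside the three exceptional null sets, and assume (4). Let $B_k$ be the ball of radius $r_k$ about $u_0$.

**Step 2: the core dominates the shell.** Define
$$V(t)=\int w_{\{g\le e^{-t}\}}(u_0,y)\,dy.$$
By $\rho\le h$, (7) and the triangle inequality, for large $k$,
$$\{h(P_\theta,Q_0)\le ke^{-k}\}\subset(A_k\cup S_k)\cap\{U\in B_k\}.\tag{8}$$
Together with (4) and Lemma 4, this gives
$$e^{-dk-Ck^\gamma}\le Cr_k^d\,V(k-\log k)+2k^2r_k^{d+1}.$$
The last term is $e^{-(d+1)k+o(k)}$. By monotonicity, $V(t)\ge e^{-Ct^\gamma}$ for all large $t$. Lemma 2 now yields $V(k-\log k)/V(k+2\log k)\to1$.

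From here on, take $k=\lceil\frac12\log n\rceil$ and set
$$M_n=n^{-d/2}\,V(k+2\log k)=e^{-dk+O(k^\gamma)}.$$
We have shown that
$$\int w_{A_k}(u_0,y)\,dy=n^{d/2}M_n,\qquad\int w_{S_k}(u_0,y)\,dy=o(n^{d/2}M_n).\tag{9}$$
Moreover, for $A=A_k$ and $A=S_k$,
$$\int_{B_k}\int|w_A(u,y)-w_A(u_0,y)|\,dy\,du=o(M_n).\tag{10}$$

**Step 3: distant parameters.** Put
$$s_\theta=\frac{p_\theta-q_0}{p_\theta+q_0},\qquad\tau_\theta=\int\frac{(p_\theta-q_0)^2}{p_\theta+q_0}\,d\mu\ge h^2(P_\theta,Q_0),$$
with $0/0=0$. Then $P_\theta s_\theta-Q_0s_\theta=\tau_\theta=P_\theta s_\theta^2+Q_0s_\theta^2$.

Apply the uniform deviation result with $\delta_n=ke^{-k}$ to the class $\{\delta_n^2s_\theta/\tau_\theta:\tau_\theta\ge\delta_n^2\}$. This is a subclass of the tame family $\{cs_\theta:0\le c\le1\}$. Hence the event
$$\{|\mathbb P_ns_\theta-Q_0s_\theta|\le\tau_\theta/2\ \text{ whenever }\tau_\theta\ge\delta_n^2\}$$
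has $Q_0^n$-probability tending to one. If $\tau_\theta\ge\delta_n^2$, Bernstein's inequality bounds its $P_\theta^n$-probability by $e^{-cn\tau_\theta}\le e^{-ck^2}$. By (5),
$$\int_{h(P_\theta,Q_0)>ke^{-k}}L_n\,d\Pi=o_P(M_n).\tag{11}$$

**Step 4: the shell.** The map $u\mapsto q_u$ is $C^1$ into $L^1(\mu)$. Its partial derivatives $2\sqrt{q_0}\,\partial_i\sqrt{q}$ at $u_0$ are linearly independent, since $\partial_i\sqrt q$ vanishes almost everywhere on $\{q_0=0\}$. By duality there is a bounded $\mathbb R^d$-valued function $\chi$ such that $\Psi(u)=Q_u\chi-Q_0\chi$ satisfies $D\Psi(u_0)=\mathrm{Id}$.

Let $E_n=\{\sqrt n\,|\mathbb P_n\chi-Q_0\chi|\le R\}$. Then $Q_0^n(E_n^c)\le C/R^2$, and Hoeffding's inequality gives
$$P_\theta^n(E_n)\le C_R\exp(-cn|P_\theta\chi-Q_0\chi|^2).\tag{12}$$

We claim that, for fixed $y$, the mean in (12) is essentially a translate of $\Psi(u)$. Let $u\in B_k$ and $w_{S_k}(u,y)>0$, and write $\theta=\theta(u,y)$. Where $|p_\theta-q_u|>e^{-k/2}q_u$, we have $p_\theta+q_u\le3e^{k/2}|p_\theta-q_u|$. Elsewhere there is no clipping. Therefore, by (7),
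$$\int|p_\theta-q_u-e^{-k/2}a_kq_u|\,d\mu\le6e^{k/2}H(\theta)^2=o(n^{-1/2}).$$
Replacing $q_u$ by $q_0$ in the term $e^{-k/2}a_kq_u$ costs $O(e^{-k/2}r_k)=o(n^{-1/2})$. By Lemma 4 and Markov's inequality,
$$\int|a_k(u,y,z)-a_k(u_0,y,z)|\,q_0(z)\,d\mu\le e^{-2k/3}$$
outside a subset of $B_k\times Y$ of measure at most $e^{2k/3}k^2r_k^{d+1}=o(M_n)$. Outside that subset, uniformly,
$$P_\theta\chi-Q_0\chi=\Psi(u)+\beta_k(y)+o(n^{-1/2}),$$
where $\beta_k(y)=e^{-k/2}\int\chi\,a_k(u_0,y,\cdot)\,q_0\,d\mu$.

Since $\Psi$ is a diffeomorphism near $u_0$, we have $\int_{B_k}e^{-cn|\Psi(u)+\beta|^2}du\lesssim n^{-d/2}$ uniformly in $\beta$. Using (5), (12), (10) and (9) in turn, and the boundedness of $w$,
$$E_0\Big[1_{E_n}\int_{S_k\cap\{U\in B_k\}}L_n\,d\Pi\Big]\le C_R\,n^{-d/2}\int w_{S_k}(u_0,y)\,dy+o(M_n)=o(M_n).\tag{13}$$

**Step 5: the core.** Put $v=\sqrt n\,(U(\theta)-u_0)$. On $A_k$ we have $\sqrt nH\to0$ uniformly. On $A_k\cap\{U\in B_k\}$ it follows that $\sqrt n\,|P_\theta\chi-Q_0\chi|\ge|v|/2-o(1)$. Hence (9), (10) and (12) give
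$$E_0\Big[1_{E_n}\int_{A_k\cap\{U\in B_k,\ |v|>R'\}}L_n\,d\Pi\Big]\le C_RM_n\int_{|v|>R'}e^{-c|v|^2}dv+o(M_n).\tag{14}$$

On $A_k\cap\{|v|\le R'\}$, the prior density of $v$ differs from the constant $M_n$ by $o(M_n)$ in $L^1$, by (9) and (10). By (5), replacing $L_n(\theta)$ with $L_n(\vartheta(U(\theta)))$ on this set has expected cost $o(M_n)$. By (6), we may then replace it with $\ell_n(v)$ at cost $o_P(M_n)$.

Combine this with (8), (11), (13) and (14). Let $n\to\infty$, then $R'\to\infty$, then $R\to\infty$. We find that $\int_{A_k^c}L_n\,d\Pi=o_P(M_n)$, and that the image of $M_n^{-1}L_n\,d\Pi$ under $v$ is within $o_P(1)$ of $\ell_n(v)\,dv$ in total variation.

The mass of the latter measure is bounded above and away from zero in probability, and its normalization is $\mathcal N(I^{-1}\Delta_n,I^{-1})$. This proves (2), (3) and the expansion of the marginal likelihood. ∎

### B.2 Necessity

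Let $U$ be any map satisfying (2) and (3), and define $H$ and $v$ from it as above. Put
$$\mathcal B_n(R)=\{\sqrt n\,h(P_\theta,Q_0)\le R\},\qquad|v|_I=\tfrac12(v^\top Iv)^{1/2}.$$
For bounded $v$, Condition A.3 gives
$$\big|\sqrt n\,h(P_\theta,Q_0)-|v|_I\big|\le\sqrt nH+o(1).\tag{15}$$
Thus the posterior mass of $\mathcal B_n(2)$ is bounded away from zero in probability. Conditionally on this set, the posterior law of $v$ is within $o_P(1)$, in total variation, of the normalization of $\ell_n(v)1\{|v|_I\le2\}\,dv$.

Let $\Pi_n=\Pi(\cdot\mid\mathcal B_n(2))$ and $T_n=\{\sqrt nH>\delta\}$. Since $\int L_n\,d\Pi_n=O_P(1)$, statement (2) gives $\int_{T_n}L_n\,d\Pi_n=o_P(1)$. On $\mathcal B_n(2)$, Le Cam's inequality gives $E_0\min(1,L_n)\ge\frac12(1-h^2/2)^{2n}\ge c$ for large $n$. By concavity,
$$c\,\Pi_n(T_n)\le E_0\min\Big(1,\int_{T_n}L_n\,d\Pi_n\Big)\to0.$$
So $\sqrt nH\to0$ in $\Pi_n$-probability, and $v$ lies in a fixed ball with $\Pi_n$-probability tending to one.

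Let $\lambda_n$ be the law of $v$ under $\Pi_n$. By (5) and (6), the conditional posterior law of $v$ is also within $o_P(1)$ of the normalization of $\ell_n\,d\lambda_n$. On $\{|\Delta_n|\le R\}$, the function $\ell_n$ is bounded above, and bounded away from zero on each fixed ball. Comparing the two approximations shows that $\lambda_n$ converges to the uniform law on $\{|v|_I\le2\}$.

By (15), $\Pi(\mathcal B_n(1))/\Pi(\mathcal B_n(2))\to2^{-d}$. Take $n=4^j$ and multiply these ratios to obtain $\Pi(h(P_\theta,Q_0)\le2^{-j})=2^{-jd+o(j)}$. Monotonicity in the radius completes the proof. ∎

## C Proofs for Networks

For both response models, uniformly over $F$ in a set of uniformly bounded functions,
$$\int\min(1,|f-F|^2)\,dP_X\lesssim h^2(P_f,P_F)\lesssim\|f-F\|_\infty^2.\tag{16}$$

**Lemma 5.** *Almost every teacher has a bounded open neighborhood $N\subset\mathbb R^S$ on which $f_\theta=F_{u(\theta)}$, where $\{F_u\}$ satisfies A.3 and $u(\cdot)$ is a $C^1$ submersion into the interior of $\mathcal U$. The map $u\mapsto F_u$ is Lipschitz in the supremum norm. At each $u$, the map $u\mapsto F_u(x)$ is differentiable for almost every $x$.*

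*Proof.* The function $(\theta,x)\mapsto f_\theta(x)$, $\theta\in\mathbb R^S$, is $C^1$ on an open tame set $O$ of full measure. For $\theta$ outside a closed null set, the slice $O_\theta$ has full measure. On the remaining open set, the Lipschitz bound and dominated convergence show that $\theta\mapsto f_\theta\in L^2(P_X)$ is $C^1$.

The kernel of its derivative consists of the vectors orthogonal to $\nabla_\theta f_\theta(x)$ for all $x\in O_\theta$. The rank $d$ is therefore tame, and locally constant almost everywhere. The output bias ensures $d\ge1$.

Near such a point, choose $d$ coordinates with independent partial derivatives and freeze the rest. This defines $F_u$. Compose $\theta\mapsto f_\theta$ with the orthogonal projection onto the span of those derivatives. Locally, the result is a submersion whose derivative has the same kernel as that of $\theta\mapsto f_\theta$. Hence $f_\theta$ is constant on its local fibers, which gives $f_\theta=F_{u(\theta)}$.

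The information matrix is positive definite. The other parts of A.3 follow, after shrinking the cube, from boundedness of $F_u$ and dominated convergence. ∎

A submersion pulls null sets back to null sets, and countably many neighborhoods suffice. So the exceptional set in Theorem 1 corresponds to a null set of teachers. Also, for every $\theta^*\in N$,
$$\big|\{\theta'\in N:\|f_{\theta'}-f_{\theta^*}\|_\infty\le\epsilon\}\big|\gtrsim\epsilon^d.\tag{17}$$

**Proof of Theorem 2.** Put $t=\log(1/\epsilon)$, and let $\theta'$ range over the set in (17). Choose the parameters of the full network as follows.

- Each weight entering or leaving a surplus unit lies in $[-1,1]$.
- Each surplus bias lies in $[-C_1t-1,-C_1t]$, for a large constant $C_1$.
- Each retained weight equals its value in $\theta'$.
- Each retained bias equals its value in $\theta'$, minus $\sigma_\infty$ times the sum of the weights arriving from surplus units.

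By induction through the network, every surplus unit outputs $\sigma_\infty+O(\epsilon)$, and every retained unit outputs its value under $\theta'$ up to $O(\epsilon)$. Thus $\|f_\theta-f_{\theta^*}\|_\infty\lesssim\epsilon$.

The bias correction is a shear, so these parameters fill a set of volume $\gtrsim\epsilon^d$. The set lies in a box of radius $O(t)$, so its prior mass is $\gtrsim\epsilon^de^{-Ct^\gamma}$. This verifies (4), and Theorem 1 applies.

It remains to check the listed priors. Each is a tame function of independent variables with tame densities. Their quantile functions are tame, which gives A.2.

For R2D2, consider the event that all $\psi_jG_j\in[2,4]$ and all $\xi_l\in[1/(2R^2),1/R^2]$. It has probability at least $cR^{-C}$, and on it every conditional standard deviation in (1) lies in $[R,2R]$. The joint density is therefore at least $cR^{-C}$ on $[-R,R]^K$.

The horseshoe, horseshoe+ and generalized double Pareto densities have polynomial lower bounds on $[-R,R]$. The Dirichlet–Laplace density has the lower bound $ce^{-C\sqrt R}$ [23]. If a global scale has a tame density, restrict it to a compact subinterval of $(0,\infty)$ of positive probability. ∎

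**Lemma 6.** *Let the tanh network of Theorem 3 have more than $d$ units in its last hidden layer. Let $\Pi_0$ make all parameters independent and standard Laplace. Then the set $\mathcal T_\epsilon=\{\theta:\min_uh(P_\theta,Q_u)\le\epsilon\}$ satisfies $\Pi_0(\mathcal T_\epsilon)\le C\epsilon^c$.*

*Proof.* Let $\mathcal C$ be the class of random variables $A$ with $P(|A|\le\delta)\le C\delta^c$ for some $C,c>0$ and all $\delta>0$. It is closed under finite products and under minima of absolute values. Put $\bar\theta=1+\|\theta\|_1$. Then $e^{-\bar\theta}\in\mathcal C$, and every preactivation, with or without its bias, is at most $\bar\theta$ in absolute value.

Draw $m=d+1$ independent inputs $X_1,\dots,X_m$. We claim that, for every hidden unit, the difference between its preactivations at two of these inputs belongs to $\mathcal C$. Such a difference has the form $wA+A'=A(w+A'/A)$. Here $A$ is the corresponding difference of the first output of the preceding layer, and $w$ has bounded density and is independent of $(A,A')$. So $w+A'/A\in\mathcal C$. The claim follows by induction from the first input coordinate, since $|\tanh a-\tanh a'|\ge e^{-2\bar\theta}|a-a'|$ on $[-\bar\theta,\bar\theta]$.

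For $j\le m$, let $c_j\in\mathbb R^m$ list the outputs of the $j$th unit of the last hidden layer. Choose a unit vector $e$ orthogonal to $c_1,\dots,c_{j-1}$, as a measurable function of these vectors. Write the preactivations of unit $j$ as $z_i+b$, where $b$ is its bias. With $s=e^{2b}$ and $y_i=e^{-2z_i}$,
$$e^\top c_j=\sum_ie_i\frac{s-y_i}{s+y_i}=\frac{\mathcal P(s)}{\prod_i(s+y_i)}.$$
The polynomial $\mathcal P$ has degree at most $m$, and its coefficients are independent of $b$. For an index $i$ maximizing $|e_i|$, the claim gives
$$\mathcal P(-y_i)=-2e_iy_i\prod_{l\ne i}(y_l-y_i)\in\mathcal C.$$
Factoring $\mathcal P$ over its complex roots $\zeta$ yields
$$|\mathcal P(s)|=|\mathcal P(-y_i)|\prod_\zeta\frac{|s-\zeta|}{|y_i+\zeta|}\ge|\mathcal P(-y_i)|\prod_\zeta\frac{\min(1,|s-\zeta|)}{3e^{2\bar\theta}}.$$
Conditionally on a root, $P(|s-\zeta|\le\delta)\le P(s\le\sqrt\delta)+C\sqrt\delta\le C\delta^{1/4}$. Also $\prod_i(s+y_i)\le(2e^{2\bar\theta})^m$. Hence $e^\top c_j\in\mathcal C$. Since $|e^\top c_j|$ is a lower bound for the distance of $c_j$ from the span of its predecessors, $J=|\det(c_1,\dots,c_m)|$ belongs to $\mathcal C$.

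Condition on everything except the output weights of these $m$ units. The vector $(f_\theta(X_i))_{i\le m}$ then has density at most $1/J$.

If $\theta\in\mathcal T_\epsilon$ and $\epsilon$ is small, (16) and Markov's inequality show that, with probability at least $1/2$ over the inputs, this vector is within $C\epsilon$ of $\{(F_u(X_i))_{i\le m}:u\in\mathcal U\}$. That set is a Lipschitz image of a $d$-cube in $\mathbb R^{d+1}$, so its $C\epsilon$-neighborhood has volume $O(\epsilon)$. Therefore
$$\Pi_0(\mathcal T_\epsilon)\lesssim E\min(1,\epsilon/J)\lesssim\epsilon^c.\qquad∎$$

**Proof of Theorem 3.** The density of $\Pi_0$ is at least $2^{-K}e^{-KR}$ on $[-R,R]^K$. By Lemma 6, for small fixed $\eta'>0$ the set
$$\mathcal T'_\epsilon=\mathcal T_\epsilon\cap\{\|\theta\|_\infty\le\eta'\log(1/\epsilon)\}$$
has Lebesgue measure at most $C\epsilon^c$. Hölder's inequality gives $\Pi(\mathcal T'_\epsilon)\le C\epsilon^{2c'}$ for some $c'>0$.

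For each $\theta$, the set $\{u:h(P_\theta,Q_u)\le\epsilon\}$ has volume $O(\epsilon^d)$. Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma then show that, for almost every $u_0$ and all small dyadic $\epsilon$,
$$\Pi\big(h(P_\theta,Q_0)\le\epsilon,\ \|\theta\|_\infty\le\eta'\log(1/\epsilon)\big)\le\epsilon^{d+c'}.\tag{18}$$

If $\Pi$ has an exponential moment, then $\Pi(\mathcal T_\epsilon\setminus\mathcal T'_\epsilon)\le C\epsilon^c$. The same argument gives (18) without the restriction on $\|\theta\|_\infty$, possibly with a smaller $c'$. Theorem 1(2) now proves part 1.

For part 2, take $k$ and $M_n$ from Section B, a dyadic $\epsilon\in[ke^{-k},2ke^{-k}]$, and $\eta=\eta'/3$. By (11), (18) and $E_0L_n\le1$,
$$\int_{\|\theta\|_\infty\le\eta\log n}L_n\,d\Pi=o_P(M_n).$$
Since $M_n/\int L_n\,d\Pi=O_P(1)$, the claim follows.

Finally, let $\pi$ be the R2D2 density and $s_j$ the conditional standard deviations in (1). Jensen's inequality gives $\int\pi^r\le CE\prod_js_j^{1-r}$, which is finite when $r-1<2\min(1,a_\pi)$. ∎

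**Proof of Theorem 4.** We first check A.2 for the hierarchical prior. Write $G_j=G_j'V_j^{1/a_\pi}$, with $V_j$ uniform and $G'_j\sim\mathrm{Ga}(1+a_\pi,1)$. After the substitution $G_j'=y_j/(1-y_j)$, the vector $(a_\pi,(y_j)_j)$ has a bounded density on a unit cube. This density is tame because the gamma function is analytic near $[1,2]$. The remaining variables are tame functions of uniform variables.

Put $t=\log(1/\epsilon)$. The event that $a_\pi\in[1/t,2/t]$ and all $\xi_l,\psi_j\in[1,2]$ has probability $\gtrsim1/t$. Given these variables, the weights are independent, and on this event
$$P(G_j\le\epsilon^2)\ge\frac{e^{-1}\epsilon^{2a_\pi}}{\Gamma(1+a_\pi)}\ge e^{-5},\qquad P(1\le G_j\le2)\gtrsim\frac1t.$$
So each coordinate outside $S$ lies in $[-\epsilon,\epsilon]$ with probability at least $c$. The coordinates in $S$ have joint density $\gtrsim t^{-|S|}$ on $N$. By (16), (17) and the Lipschitz property,
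$$\Pi\big(h(P_\theta,Q_0)\le C\epsilon\big)\gtrsim\epsilon^d\,t^{-1-|S|}.$$
This verifies (4) and proves part 1.

In linear regression $d=|S|$. For small $\epsilon$, (16) shows that $h(P_\theta,Q_0)\le\epsilon$ implies $|\theta-\theta^*|\le C\epsilon$. A centered normal density is at most $1/|w|$ at $w$, whatever its variance. Conditioning on the scales and choosing $j\notin S$, we obtain
$$\Pi\big(h(P_\theta,Q_0)\le\epsilon\big)\lesssim\epsilon^d\,\Pi(|\theta_j|\le C\epsilon)\lesssim\epsilon^{d+c}.$$
Truncation changes this bound by at most a constant factor. Theorem 1(2) proves part 2. ∎

**Proof of Corollary 1.** By (2), (16), Markov's inequality and Fubini's theorem,
$$\Pi\big(\sqrt n\,|f_\theta(X^*)-F_{U(\theta)}(X^*)|>\delta\mid\mathcal D\big)\to0$$
in probability, for every $\delta>0$. By Lemma 5, $u\mapsto F_u(X^*)$ is almost surely differentiable at $u_0$. Its gradient $\dot F$ is almost surely nonzero, because the output bias places the constant function in the span of the partial derivatives.

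By (3) and the delta method, the posterior law of $\sqrt n\,\{f_\theta(X^*)-f_{\theta^*}(X^*)\}-\dot F^\top I^{-1}\Delta_n$ converges weakly, in probability, to $\mathcal N(0,\dot F^\top I^{-1}\dot F)$. Its quantiles converge as well, which gives the endpoints. The coverage follows because $\Delta_n$ is independent of $X^*$ and converges in law to $\mathcal N(0,I)$. ∎
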